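# A Converse to Generalization Bounds via Conditional Information Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small conditional information density guarantees that a learning algorithm generalizes. We ask whether a large one forces it to overfit, and show that it does, for every algorithm, once several runs are combined. Suppose that arbitrary algorithms are run on independent attributes of the same $n$ records, and let $J$ be the sum of their conditional information densities. We prove that the outputs, together with the supersample, identify most of the training set as soon as $J$ exceeds a universal multiple of $n$. This gives converses to the average, PAC-Bayesian, and single-draw bounds of Hellström and Durisi (2020). A total conditional mutual information (CMI) of $(1+\varepsilon)n\log n$ always identifies the whole training set, and the constant $1$ is optimal. We deduce that the distribution-free CMI is, up to a universal constant, the smallest measure that composes, respects preprocessing, and guarantees generalization on every supersample. If the guarantee is required only for i.i.d. data, the same holds up to a factor $\log n$, which cannot be removed.

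## I. Introduction

A randomized learning algorithm maps $n$ training samples to a hypothesis $W$. In the CMI setting of Steinke and Zakynthinou [2], the samples are chosen from a supersample $\tilde Z$ of $n$ pairs by a vector $S$ of fair bits. One then studies $\widehat{\mathrm{gen}}$, the loss on the unselected samples minus the loss on the selected ones. Hellström and Durisi [1] showed that the conditional information density $\imath(W,S|\tilde Z)$ controls this gap. Its mean gives average bounds, its conditional mean gives PAC-Bayesian bounds, and its tail gives single-draw bounds.

Their tail bound is imported from the converse side of Shannon theory. In channel coding, however, the information density also governs achievability: when it is large, decoding succeeds [18]. It is natural to ask for the corresponding statement in learning. *Does a large conditional information density force overfitting?*

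For a single run the answer is no, since a long hash of the data may say almost nothing about any one sample. But the bounds in [1] promise more than the safety of one run. Information densities add when several algorithms are applied to the same records, so the bounds also say how many runs can be combined safely. We show that this number is correct, up to universal constants, for every algorithm and every data distribution.

*Prior Work:* Information-theoretic generalization bounds were developed in [3], [4], [5], and sharper versions continue to appear [6], [7]. For interpolating algorithms, the information carried by the *loss values* is known to characterize the risk [8], [9]. Those results do not give converses in terms of the information in the hypothesis itself. Attias *et al.* [10] proved that accurate learners for certain convex problems have large CMI and admit tracing attacks. There, both conclusions are derived from accuracy. Likewise, the reconstruction and tracing attacks in [11], [12], [13] exploit accurate answers to particular statistics.

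Nissim *et al.* [14] showed that generalization under all post-processings is not preserved by composition. Ligett and Shenfeld [15] gave a stability notion that is necessary and sufficient for generalization of sample-accurate answers to adaptive queries. Steinke and Zakynthinou [2] proved that CMI composes non-adaptively, and bounded it by several other stability measures, one at a time.

Technically, the closest results concern support recovery from general observation models [16], [17]. The achievability theorem of Scarlett and Cevher [17] involves one information density for each of the exponentially many ways to split the support. It is then evaluated with concentration inequalities chosen for the model at hand. We replace this family by the single density studied in [1], with no assumption on the model.

*Contributions:* Our main tool is an exponential inequality stating that a large conditional information density makes perturbed training sets unlikely (Theorem 1). We apply it to runs on independent attributes, with total conditional information density $J$ and total CMI $K=\mathbb E[J]$. Taking suprema over $[0,1]$-valued losses, which may depend on the supersample, we obtain

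$$1-24e^{-K/(16n)}\le\sup_\ell\mathbb E[\widehat{\mathrm{gen}}]\le\sqrt{2K/n},\tag{1}$$

$$\mathbb P[J\ge 21n]-e^{-n/7}\le\sup_\ell\mathbb P[\widehat{\mathrm{gen}}\ge\tfrac12]\le\mathbb P[J\ge\tfrac n{16}]+e^{-n/16}.\tag{2}$$

The upper bounds follow from [1], [2]; the lower bounds are new. We also prove a PAC-Bayesian converse, identify the Rényi order that matches a given confidence level, and find the sharp universal threshold for exact recovery. Finally, we show that no composable measure of generalization can improve on CMI, in the sense described in the abstract.

## II. Preliminaries

Throughout, $n\ge2$, logarithms are natural, and all spaces are standard Borel. An algorithm is a Markov kernel $A(\cdot|z)$ from $\mathcal Z^n$ to $\mathcal W$.

*Information Measures:* The supersample has independent entries $\tilde Z_{i,0},\tilde Z_{i,1}\sim P_i$ for $i\in[n]$. The usual case is $P_i=P_Z$ for all $i$. Let $S$ be uniform on $\{0,1\}^n$ and independent of $\tilde Z$. The training sample is $Z=(\tilde Z_{i,S_i})_i$, the ghost sample is $Z'=(\tilde Z_{i,1-S_i})_i$, and $W\sim A(\cdot|Z)$. The conditional information density is

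$$\imath=\log\frac{\mathrm dA(\cdot|Z)}{\mathrm dP_{W|\tilde Z}}(W),\qquad P_{W|\tilde Z}=2^{-n}\sum_{s}A\big(\cdot\,|\,(\tilde Z_{i,s_i})_i\big).$$

It is a function of $(W,Z,Z')$, and it satisfies

$$\imath\le n\log2,\qquad\mathbb E[e^{-\imath}]\le1,\qquad\mathbb E[\imath]=I(W;S|\tilde Z).\tag{3}$$

The last quantity is the CMI. The conditional Rényi divergence of order $\alpha>1$ is $D_\alpha=\frac1{\alpha-1}\log\mathbb E[e^{(\alpha-1)\imath}]$. The distribution-free CMI [2] is $\mathsf{CMI}(A)=\sup_{\tilde z}I(W;S|\tilde Z=\tilde z)$.

*Ensembles:* Fix $N\ge2$ and consider $nN$ records $(k,j)$, with $k\in[n]$ and $0\le j<N$. A uniform selector $S\in\{0,\dots,N-1\}^n$ places the records $(k,S_k)$ in the training set.

For each $t\in[T]$, we are given an algorithm $A_t$ and distributions $P_{t,1},\dots,P_{t,n}$ on its instance space. We draw a uniform permutation $\pi_t$ of $[n]$ and variables $X^t_{i,j}\sim P_{t,i}$. All these draws are independent of each other and of $S$, and together they form the *design* $\mathcal C$. The $t$th attribute of record $(\pi_t(i),j)$ is $X^t_{i,j}$. Using its own randomness, run $t$ outputs

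$$W_t\sim A_t(\cdot|Z^t(S)),\qquad Z^t(s)=\big(X^t_{i,s_{\pi_t(i)}}\big)_{i\in[n]}.$$

When $P_{t,i}$ does not depend on $i$, this is a simple model. The records are i.i.d. with independent attributes, and $A_t$ receives the $t$th attribute of the training records in random order. For permutation-invariant algorithms, the order plays no role.

The CMI setting is the case $N=2$, where the ghost sample of run $t$ consists of the unselected entries. For $N>2$, which is needed only in Section V, we give each run a fresh independent ghost sample. Let $\imath_t$ be the conditional information density of run $t$, and set

$$J=\sum_{t=1}^T\imath_t,\qquad K=\mathbb E[J].$$

Given $S=s$, the $\imath_t$ are independent and their laws do not depend on $s$. Hence they are independent, and $K$ is the sum of the CMIs of the runs.

Let $\hat S$ be a maximum-likelihood estimate of $S$ from $(\mathcal C,W_1,\dots,W_T)$. We write $\Delta$ for the number of coordinates in which $\hat S$ and $S$ differ.

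*Useful Results:* For a function $h$ on $\mathbb F_2^m$, let $\hat h(\xi)$ denote its Fourier coefficients, and let $|\xi|$ be the Hamming weight. We use the hypercontractive inequality in the following form [19].

**Lemma 1 (Bonami).** *For $p\in[1,2]$ and $U$ uniform on $\mathbb F_2^m$,*
$$\sum_\xi(p-1)^{|\xi|}\hat h(\xi)^2\le\big(\mathbb E|h(U)|^p\big)^{2/p}.$$

The next lemma shows that $J$ is unlikely to fall far below its mean.

**Lemma 2.** *Let $J$ be a sum of independent variables $\imath_t\le n\log 2$ with $\mathbb E[e^{-\imath_t}]\le1$, and let $K=\mathbb E[J]$. For $\eta\in(0,1]$,*
$$\mathbb P[J<(1-\eta)K]\le e^{-\eta^2K/(4n)}.$$

*Proof:* Let $\psi(x)=e^{-x}-1+x$, so that $\mathbb E[\psi(\imath_t)]\le\mathbb E[\imath_t]$. Fix $\lambda\in[0,1]$. For $x\le0$, the power series gives $\psi(\lambda x)\le\lambda^2\psi(x)$. For $x\ge0$, we have $\psi(\lambda x)\le\lambda^2x^2/2$ and $\psi(x)\ge x^2/(2+x)$. Since $1+(n\log2)/2\le n$, it follows that $\psi(\lambda x)\le\lambda^2n\psi(x)$ for all $x\le n\log2$. Therefore
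$$\mathbb E[e^{-\lambda\imath_t}]\le1-\lambda(1-\lambda n)\mathbb E[\imath_t],$$
and $\mathbb E[e^{-\lambda J}]\le e^{-\lambda(1-\lambda n)K}$. Apply Markov's inequality with $\lambda=\eta/(2n)$. ∎

For the sharp constant, we need a bound on the normalized Krawtchouk polynomials $\kappa_k(d)=\mathbb E[(-1)^{|\mathcal D\cap[k]|}]$, where $\mathcal D$ is a uniform $d$-subset of $[n]$. Estimates of this kind appear in [20], [21].

**Lemma 3.** *If $k\le0.6n$ and $d\le n/40$, then $|\kappa_k(d)|\le e^{-2kd/n}$.*

*Proof:* We have $\kappa_k(0)=1$, $\kappa_k(1)=1-2k/n$, and the standard recurrence
$$(n-j)\kappa_k(j+1)=(n-2k)\kappa_k(j)-j\kappa_k(j-1).$$
Suppose that $k\le n/4$. The ratios $r_j=\kappa_k(j+1)/\kappa_k(j)$ satisfy $r_j=(n-2k-j/r_{j-1})/(n-j)$. By induction, $r_j\in[1/4,\,1-2k/n]$ for $j\le n/40$, which proves the claim.

Otherwise, let $x=e^{-2k/n}$. Then $|1-2k/n|\le x-0.1$ and $x+1/x\le4$. If the claim holds up to $j\le n/40$, then
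$$|\kappa_k(j+1)|\le x^j\,\frac{n(x-0.1)+j/x}{n-j}\le x^{j+1}.\qquad∎$$

## III. An Exponential Inequality for Perturbed Training Sets

Consider one algorithm, with $(W,Z,Z')$ as in Section II. Let $Z''$ be either the ghost sample $Z'$ or a further independent sample. Let $\mathcal D$ be an independent uniform $d$-subset of $[n]$, where $d\ge1$, and form $Z^{\mathcal D}$ by replacing $Z_i$ with $Z''_i$ for $i\in\mathcal D$. We write $\Lambda$ for the likelihood ratio of $A(\cdot|Z^{\mathcal D})$ to $A(\cdot|Z)$, evaluated at $W$.

**Theorem 1.** *For every algorithm, all $P_1,\dots,P_n$, and either choice of $Z''$,*
$$\mathbb E\Big[\sqrt\Lambda\,e^{\theta\imath}\Big]\le1\tag{4}$$
*holds with $\theta=d/(7n)$. Furthermore, let $\eta\in(0,1)$ and $c=\min\{\eta/2,10^{-4}\}$. If $Z''=Z'$, $d\le cn$, and $n\ge n_0(\eta)$, then (4) holds with $\theta=(1-\eta)d/n$.*

One would like to apply hypercontractivity to the operator that flips $d$ random bits of $S$. The obstacle, familiar from [21], is that this operator does not contract the parity function. We remove it by embedding the supersample in a wider one. Wider supersamples were used for a different purpose in [22].

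*Proof:* Let $G=\mathbb F_2^3$, and draw independent $Y_{i,g}\sim P_i$ for $i\in[n]$ and $g\in G$. For $u\in G^n$, write $Y(u)=(Y_{i,u_i})_i$. Let $U$ be uniform on $G^n$, let $V$ be uniform on $(G\setminus\{0\})^n$, and draw $W\sim A(\cdot|Y(U))$.

If $Z''=Z'$, set $V'=V$. Otherwise, draw each $V'_i$ uniformly from $G\setminus\{0,V_i\}$. The samples
$$Z=Y(U),\qquad Z'=Y(U+V'),\qquad Z''=Y(U+V)$$
then have the required joint law with $W$.

Let $R=8^{-n}\sum_uA(\cdot|Y(u))$. For $x\in\{0,1\}^n$, write $xV'=(x_iV'_i)_i$, and define
$$F(u)=\frac{\mathrm dA(\cdot|Y(u))}{\mathrm dR}(W),\qquad\bar F=2^{-n}\sum_xF(U+xV').$$
The function $F$ has mean one on $G^n$. Moreover, $e^\imath=F(U)/\bar F$ and $\Lambda=F(U+1_{\mathcal D}V)/F(U)$.

Let $\mathbb E_0$ denote expectation when $W$ is instead drawn from $R$, so that $(U,V,V',\mathcal D)$ is independent of $(Y,W)$. With the convention $0/0=0$, a change of measure gives
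$$\mathbb E\big[\sqrt\Lambda\,e^{\theta\imath}\big]=\mathbb E_0\Big[\big(F(U)/\bar F\big)^\theta\sqrt{F(U)F(U+1_{\mathcal D}V)}\Big].\tag{5}$$
Set $p=2-2\theta$ and $h=F^{1/p}$.

*The coefficient $d/(7n)$.* Since $\bar F$ is unchanged when $U$ is replaced by $U+xV'$, we have $\mathbb E_0[F(U)/\bar F]\le1$. By Hölder's inequality, (5) is therefore at most
$$\big(\mathbb E_0[h(U)h(U+1_{\mathcal D}V)]\big)^{1-\theta}.$$
Fix $(Y,W)$, and for $\xi\in G^n$ let $\operatorname{supp}\xi=\{i:\xi_i\ne0\}$. A nontrivial character of $G$ has mean $-1/7$ on $G\setminus\{0\}$. Hence
$$\mathbb E_{U,V,\mathcal D}[h(U)h(U+1_{\mathcal D}V)]=\sum_\xi\hat h(\xi)^2\,\mathbb E_{\mathcal D}\big[(-1/7)^{|\mathcal D\cap\operatorname{supp}\xi|}\big].\tag{6}$$
Let $k=|\operatorname{supp}\xi|$. The quantity $\mathbb E[7^{-|\mathcal D\cap\operatorname{supp}\xi|}]$ is the $k$th elementary symmetric mean of $d$ copies of $1/7$ and $n-d$ ones. By Maclaurin's inequality, it is at most
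$$\Big(1-\frac{6d}{7n}\Big)^k=(1-6\theta)^k\le(1-2\theta)^{3k}\le(p-1)^{|\xi|}.$$
Here $|\xi|\le3k$ is the weight of $\xi$ in $\mathbb F_2^{3n}$. By Lemma 1, (6) is at most $(\mathbb E_U[F(U)])^{2/p}=1$. This proves the first claim.

*The coefficient $(1-\eta)d/n$.* Now $V'=V$. When $\bar F>0$, define $f(x)=F(U+xV)/\bar F$, which has mean one on $\{0,1\}^n$. Let $w_k$ be the sum of the squared Fourier coefficients of $f^{1/p}$ of weight $k$, and let $\omega_k=\mathbb E_0[\bar Fw_k]$. Terms with $\bar F=0$ are taken to be zero.

Replacing $U$ by $U+xV$ for uniform $x$ turns (5) into
$$\mathbb E_0\Big[\bar F\,\mathbb E_x\big[f(x)^\theta\sqrt{f(x)f(x\oplus1_{\mathcal D})}\big]\Big].$$
Since $\mathbb E_0[\bar F]=1$, Hölder's inequality bounds this by $\big(\sum_k\kappa_k(d)\omega_k\big)^{1-\theta}$. Lemma 1 gives $\sum_k(1-2\theta)^k\omega_k\le1$. It thus suffices to prove
$$\sum_{k\ge1}\big((1-2\theta)^k-\kappa_k(d)\big)\omega_k\ge0.\tag{7}$$

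Put $\rho=d/n\le\eta/2$. Then $1-2\theta\ge e^{-(2-\eta)\rho}$. By Lemma 3, the coefficients in (7) with $k\le0.6n$ are at least
$$e^{-2k\rho}(e^{\eta k\rho}-1)\ge\eta e^{-2d}/n.$$
The remaining coefficients are at least $-1$. So (7) follows once we show that
$$\sum_{k>0.6n}\omega_k\le\frac{\eta e^{-2d}}{2n}\sum_{k\ge1}\omega_k.\tag{8}$$

Let $b=2/p-1=\theta/(1-\theta)\le\rho$. Then $\bar Fw_k=\bar F^{-b}v_k$, where $v_k$ is the weight-$k$ Fourier mass of $x\mapsto h(U+xV)$. A nontrivial character of $G$ equals $-1$ at four of the seven nonzero elements, and cross terms vanish when we average over $U$. Hence
$$\mathbb E_{U,V}[v_k]=\sum_\xi\hat h(\xi)^2\,\mathbb P\big[\mathrm{Bin}(|\operatorname{supp}\xi|,4/7)=k\big].$$
Let $\sigma^2=\operatorname{Var}_U h(U)$. Using Hoeffding's inequality for the second bound, we get
$$\mathbb E_{U,V}\sum_{k\ge1}v_k\ge\frac{\sigma^2}2,\qquad\mathbb E_{U,V}\sum_{k>0.6n}v_k\le e^{-n/700}\sigma^2.\tag{9}$$
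Since $\bar F\le4^n$, the first bound gives $\sum_{k\ge1}\omega_k\ge\frac12\,4^{-d}\,\mathbb E_0[\sigma^2]$.

To bound the left-hand side of (8), we distinguish two events. Where $\bar F\ge e^{-n}$, we have $\bar F^{-b}\le e^d$, and (9) applies. Where $\bar F<e^{-n}$, the bound $f\le2^n$ gives
$$\bar F\sum_kw_k=\bar F\,\mathbb E_x[f^{1+b}]\le2^de^{-n}.$$
On this second event, $h(U)\le(2/e)^{n/2}\le1/2$ for $n\ge5$. Also, $\mathbb P_U[h(U)\le1/2]\le8\sigma^2$. Indeed, this is trivial if $\sigma^2\ge1/8$. Otherwise, $\mathbb E_U[h^2]\ge1$ implies $\mathbb E_U[h]\ge\sqrt{7/8}$, and Chebyshev's inequality applies. Adding the two contributions,
$$\sum_{k>0.6n}\omega_k\le\big(e^{d-n/700}+8\cdot2^de^{-n}\big)\mathbb E_0[\sigma^2]\le9e^{d-n/700}\,\mathbb E_0[\sigma^2].$$
Thus (8) holds if $36n(4e^3)^d\le\eta e^{n/700}$. For $d\le10^{-4}n$, this is true when $n\ge n_0(\eta)$. ∎

Because the right-hand side of (4) is exactly one, the inequality can be multiplied over any number of runs, however little information each one carries. This yields a bound on the decoding error.

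**Theorem 2.** *For every ensemble, all $\gamma\in\mathbb R$, and all real $k>0$,*
$$\mathbb P[\Delta\ge k,\ J\ge\gamma]\le\Big(\frac{en(N-1)}{k}\,e^{-\gamma/(7n)}\Big)^k.\tag{10}$$
*Furthermore,*
$$\mathbb E[\Delta]/n\le12(N-1)e^{-K/(16n)}.\tag{11}$$

*Proof:* Condition on $S=s$, and fix $s'$ at distance $d\ge1$ from $s$. The inputs $Z^t(s)$ and $Z^t(s')$ use different entries on the set $\{i:s_{\pi_t(i)}\ne s'_{\pi_t(i)}\}$, which is a uniform $d$-subset. The replacements are the ghost entries if $N=2$, and are independent of the ghost sample otherwise. Hence Theorem 1 applies to the corresponding likelihood ratio $\Lambda_t$.

The runs are conditionally independent, and $\hat S=s'$ implies $\prod_t\Lambda_t\ge1$. Thus, for any coefficient $\theta$ allowed by Theorem 1,
$$\mathbb P[\hat S=s',J\ge\gamma\mid S=s]\le e^{-\theta\gamma}\prod_t\mathbb E\big[\sqrt{\Lambda_t}\,e^{\theta\imath_t}\,\big|\,S=s\big]\le e^{-\theta\gamma}.$$
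Summing over $s'$ gives
$$\mathbb P[\Delta=d,\ J\ge\gamma]\le\binom nd(N-1)^de^{-\theta\gamma}.\tag{12}$$

Let $y=(N-1)e^{-\gamma/(7n)}$ and $x=k/n$. If $y>x$, then (10) is trivial. Otherwise,
$$\sum_{d\ge k}\binom ndy^d\le(y/x)^k(1+x)^n\le(eny/k)^k,$$
which proves (10).

For (11), take $\gamma=K/2$ and $a=eny$. By (10),
$$\mathbb E[\Delta1_{\{J\ge\gamma\}}]\le\sum_{k\ge1}\min\{1,(a/k)^k\}\le2a+\sum_{k\ge1}a2^{1-k}=4a,$$
where we split the sum at $k=2a$. Lemma 2 gives $\mathbb P[J<\gamma]\le e^{-K/(16n)}$. Since $4e+1<12$, (11) follows. ∎

## IV. Converse Bounds for the CMI Setting

In this section, $N=2$. A loss assigns a value $\ell(k,j)\in[0,1]$ to each record, as a function of the outputs and the design. For each fixed supersample, it is therefore an ordinary loss for the combined hypothesis $(W_1,\dots,W_T)$. The gap is
$$\widehat{\mathrm{gen}}=\frac1n\sum_{k=1}^n\big(\ell(k,1-S_k)-\ell(k,S_k)\big).$$

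The exponential inequality of [1, Sec. IV] applies, with the product of the conditional marginals of the $W_t$ as the auxiliary distribution. It states that
$$\mathbb E\big[\exp\big(\lambda\,\widehat{\mathrm{gen}}-\lambda^2/(2n)-J\big)\big]\le1\quad\text{for all }\lambda\in\mathbb R.\tag{13}$$
Indeed, under the auxiliary distribution, $S$ is independent of the outputs and the design, so Hoeffding's lemma applies. The true law has density $e^J$ with respect to it.

Our converses all use the loss $\ell^*(k,j)=1\{j\ne\hat S_k\}$, whose gap is $\widehat{\mathrm{gen}}{}^*=1-2\Delta/n$.

### A. Average Bounds

**Corollary 1.** *Every ensemble satisfies (1). In particular, fix an algorithm and a data distribution with CMI $I>0$. The smallest number $T^*$ of runs for which $\sup_\ell\mathbb E[\widehat{\mathrm{gen}}]\ge1/2$ satisfies*
$$\frac n{8I}\le T^*\le\frac{63n}I.$$

*Proof:* The lower bound in (1) follows from (11). For the upper bound, apply Jensen's inequality to (13) and optimize over $\lambda$. The bounds on $T^*$ follow because $K=TI$, $I\le n$, and $12e^{-62/16}<1/4$. ∎

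CMI is subadditive under composition [2]. On independent attributes, it is also superadditive up to a constant, until it saturates.

**Corollary 2.** *Every ensemble satisfies*
$$\frac{\min\{n,K\}}{504}\le I(W_1,\dots,W_T;S\mid\mathcal C)\le\min\{n,K\}.$$

*Proof:* The upper bound follows from subadditivity and $H(S)\le n$. For the lower bound, assume $K>0$. Take $r=\lceil62n/K\rceil$ copies of the ensemble with independent designs and a common selector. By (11), the enlarged ensemble has $\mathbb E[\Delta]\le n/4$. By Fano's inequality applied to each bit, it carries information at least $n(\log2-H_{\mathrm b}(1/4))\ge n/8$, where $H_{\mathrm b}$ is the binary entropy. By subadditivity, each copy carries at least $n/(8r)$. Finally, $r\le63\max\{n/K,1\}$. ∎

*Remark 1 (A threshold of order $n$ is unavoidable):* Let each run output the parity of $n$ uniform bits. Then $K=T(1-2^{-n})\log2$, and each run reveals a uniformly random linear functional of $S$. The bit $S_k$ remains uniform unless the $k$th unit vector lies in the span of these functionals. For $T\le n$, this has probability at most $2^{T-n}$. Thus $\sup_\ell\mathbb E[\widehat{\mathrm{gen}}]\le2^{T-n}$, which is exponentially small at $T=\lfloor n/2\rfloor$, although $K$ is of order $n$.

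### B. PAC-Bayesian Bounds

The PAC-Bayesian bound in [1] involves the relative entropy between the posterior and the auxiliary distribution. Here that relative entropy is $\tilde K=\mathbb E[J\mid\mathcal C,S]$. The bound makes the posterior-averaged gap small when $\tilde K\ll n$. The converse also holds with high probability over the data.

**Corollary 3.** *With probability at least $1-10e^{-n/5}$ over $(\mathcal C,S)$,*
$$\tilde K\ge70n\quad\Longrightarrow\quad\mathbb E[\widehat{\mathrm{gen}}{}^*\mid\mathcal C,S]\ge1/2.$$

*Proof:* By (10), the event $\{\Delta\ge n/8,\ J\ge35n\}$ has probability at most $(8e^{-4})^{n/8}\le e^{-n/5}$. By Markov's inequality, its conditional probability is at most $0.1$, except on a set of probability at most $10e^{-n/5}$.

Lemma 2 applies conditionally on $(\mathcal C,S)$. If $\tilde K\ge70n$, it gives $\mathbb P[J<35n\mid\mathcal C,S]\le e^{-70/16}<0.02$. Hence $\mathbb E[\Delta/n\mid\mathcal C,S]\le1/8+0.12<1/4$. ∎

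### C. Single-Draw Bounds

Let $P_{\mathrm{of}}=\sup_\ell\mathbb P[\widehat{\mathrm{gen}}\ge1/2]$ denote the probability of overfitting.

**Corollary 4.** *Every ensemble satisfies (2).*

*Proof:* By (10), $\mathbb P[\Delta\ge n/4,\ J\ge21n]\le(4e^{-2})^{n/4}\le e^{-n/7}$. This gives the lower bound. By (13) with $\lambda=n/2$, every loss satisfies $\mathbb P[\widehat{\mathrm{gen}}\ge1/2,\ J<n/16]\le e^{-n/16}$. This gives the upper bound. ∎

The high-probability bounds in [1] assume control of higher moments of the conditional information density. We next show that such control is necessary, and that confidence $1-\delta$ corresponds to a Rényi order with $\alpha-1$ proportional to $\log(1/\delta)/n$.

**Corollary 5.** *Let $e^{-n/16}\le\delta\le1/16$, and let $D_{\alpha,t}$ be the conditional Rényi divergence of run $t$.*

1. *If $\sum_tD_{\alpha,t}\le n/32$ for $\alpha=1+32\log(1/\delta)/n$, then $P_{\mathrm{of}}\le2\delta$.*
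2. *If $P_{\mathrm{of}}\le\delta$, then $\sum_tD_{\alpha,t}\le46n$ for $\alpha=1+\log(1/\delta)/(92n)$.*

*Proof:* By independence, $\mathbb E[e^{(\alpha-1)J}]=\exp\big((\alpha-1)\sum_tD_{\alpha,t}\big)$. The first claim follows from Markov's inequality and (2).

For the second, we use a stopping argument in the style of Hoffmann-Jørgensen [23]. By (2), $\mathbb P[J\ge21n]\le2\delta$. Put $B=21n+\log2$. For a fixed starting index $a$, let $\tau$ be the first $t$ such that $\imath_a+\dots+\imath_t\ge B$.

The event $\{\tau=t\}$ is independent of the terms outside $[a,t]$. By (3) and Markov's inequality, their sum is at least $-\log2$ with probability at least $1/2$. Hence
$$\mathbb P[\tau\le T]\le2\,\mathbb P[J\ge21n]\le4\delta\le\sqrt\delta.$$

Now cut the sequence into consecutive blocks, closing each block as soon as its sum reaches $B$. Every block, including an unfinished last one, has sum less than $B+n\log2\le23n$. So $J\ge23kn$ requires at least $k$ closed blocks, which has probability at most $\delta^{k/2}$. Since $e^{23n(\alpha-1)}=\delta^{-1/4}\ge2$,
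$$\mathbb E[e^{(\alpha-1)J}]\le\sum_{k\ge0}\delta^{-(k+1)/4}\delta^{k/2}\le2\delta^{-1/4}\le\delta^{-1/2}=e^{46n(\alpha-1)}.\qquad∎$$

The conditional $\alpha$-mutual information is at most $D_\alpha$ [1]. The second claim therefore holds for it as well.

We now turn to complete memorization, where the sharp coefficient in Theorem 1 gives an exact constant.

**Corollary 6.** *Fix $\varepsilon\in(0,1)$. As $n\to\infty$, we have $\mathbb P[\hat S=S]\to1$ uniformly over all ensembles with $K\ge(1+\varepsilon)n\log n$. On the other hand, there are ensembles with $K\sim(1-\varepsilon)n\log n$ for which every estimator recovers $S$ with probability tending to zero.*

*Proof:* Choose $\eta\in(0,1)$ with $(1-\eta)^2(1+\varepsilon)\ge1+\eta$, and set $\gamma=(1-\eta)K\ge n\log n$. Apply (12) with $\theta=(1-\eta)d/n$ for $d\le cn$, and with $\theta=d/(7n)$ for $d>cn$. Together with Lemma 2, this gives
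$$\mathbb P[\hat S\ne S]\le n^{-\eta^2/4}+\sum_{d\ge1}\binom ndn^{-(1+\eta)d}+2^nn^{-cn/7}.$$
The sum is at most $\exp(n^{-\eta})-1$, so all three terms vanish.

For the second claim, let the $Z_i$ be uniform on $\{-1,1\}$. Each run releases the numbers $aZ_i$ with independent standard Gaussian noise added, where $a=1/n$. The two entries of a pair differ with probability $1/2$, in which case the information about its selector bit is $a^2/2+O(a^4)$. Thus $K\sim nTa^2/4$. Choose $T$ so that $K\sim(1-\varepsilon)n\log n$.

The bits $S_k$ give independent testing problems. The two candidates for bit $k$ differ in $T_k\sim\mathrm{Bin}(T,1/2)$ attributes. With $Q$ the Gaussian tail function, convexity shows that the optimal error for this bit is
$$\mathbb E\big[Q(a\sqrt{T_k})\big]\ge Q\big(a\sqrt{T/2}\big)=n^{-1+\varepsilon+o(1)}.$$
The probability of making no error therefore tends to zero. ∎

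Thus, for exact recovery at a given total CMI, no algorithm is asymptotically harder to attack than Gaussian noise addition.

*Remark 2 (Conditional maximal leakage has no such converse):* In the Gaussian example, fix a large $n$ and let $a\to0$. The conditional maximal leakage of one run is $n\log(2-2Q(a))$, which is of order $na$, whereas $D_2\le na^2$. With $T=\lfloor1/(32a^2)\rfloor$, the sum of the leakages diverges. Yet Corollary 5 gives $P_{\mathrm{of}}\le2e^{-n/32}$.

## V. Converse Bounds for the Standard Setting

We now return to i.i.d. training data and the usual generalization error $\mathrm{gen}$, the population loss minus the training loss.

A *preprocessing* of $A$ is an algorithm of the form
$$x\mapsto A\big(\cdot\,|\,\phi_1(x_{\pi(1)}),\dots,\phi_n(x_{\pi(n)})\big),$$
for fixed maps $\phi_i$ and a fixed permutation $\pi$. The *composition* $(A,B)$ runs $A$ and $B$ independently on the same data and returns both outputs. An ensemble with a fixed design is a composition of preprocessings.

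### A. Average Bounds

**Corollary 7.** *Suppose that $A$ has CMI $I>0$ for some $P_1,\dots,P_n$, and let $T\ge16n\log(192n)/I$. Then there are a composition of $T$ preprocessings of $A$ and a $\{0,1\}$-valued loss such that $\mathbb E[\mathrm{gen}]>1/2$ for i.i.d. uniform data on $4n$ points.*

*Proof:* Take $T$ runs of $A$ with $N=4n$. By (11), $\mathbb E[\Delta]<n/4$. Fix a design for which this holds conditionally. Regard $S$ itself as the i.i.d. training sample. Run $t$ is then the preprocessing with maps $\phi_i(j)=X^t_{i,j}$ and permutation $\pi_t$.

Give a point loss zero if it belongs to $\{\hat S_1,\dots,\hat S_n\}$, and loss one otherwise. The population loss is at least $3/4$, and the training loss is at most $\Delta/n$. ∎

### B. Composable Measures of Generalization

Let $\mathsf M$ assign a value in $[0,\infty]$ to every algorithm with $n$ inputs. We call $\mathsf M$ *composable* if preprocessing does not increase it and $\mathsf M(A,B)\le\mathsf M(A)+\mathsf M(B)$. Examples include $\mathsf{CMI}$, worst-case maximal leakage, and the parameters of total-variation stability and concentrated differential privacy.

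**Theorem 3.** *Let $\mathsf M$ be composable, and let $m>0$.*

1. *Suppose that $\mathsf M(B)\le m$ implies $\mathbb E[\widehat{\mathrm{gen}}]\le1/2$ for every fixed supersample and every $\{0,1\}$-valued loss. Then every algorithm $A$ satisfies*
$$\mathsf M(A)\ge\frac{m}{125\,n}\,\mathsf{CMI}(A).$$
2. *Suppose only that $\mathsf M(B)\le m$ implies $\mathbb E[\mathrm{gen}]\le1/2$ for i.i.d. data from every distribution and every such loss. Then every $A$ satisfies*
$$\mathsf M(A)\ge\frac{m}{33\,n\log(192n)}\,\mathsf{CMI}(A).$$

*Both conclusions are optimal up to universal constants.*

*Proof:* Fix a supersample $\tilde z$ with $I=I(W;S|\tilde Z=\tilde z)>0$. Let $A'$ be the preprocessing of $A$ that maps a bit $x_i$ to $\tilde z_{i,x_i}$. For uniform input bits $X$, we have $I(W;X)=I$.

In a supersample of uniform bits, the pairs with distinct entries form a uniformly random set $E\subseteq[n]$. The CMI of $A'$ for uniform data is therefore the average over $E$ of $I(W;X_E|X_{E^c})$. By independence of the bits,
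$$I(W;X_E|X_{E^c})+I(W;X_{E^c}|X_E)\ge I(W;X_E|X_{E^c})+I(W;X_{E^c})=I.$$
So this CMI is at least $I/2$.

For the first claim, take $N=2$ and $T=\lceil124n/I\rceil\le125n/I$ runs of $A'$. Then $K\ge62n$, and by (11) some design has $\mathbb E[\Delta\mid\mathcal C]<n/4$. With this design fixed, the ensemble is an algorithm $B$ on the instance space $[n]\times\{0,1\}$, built from the maps $(k,j)\mapsto X^t_{i,j}$. On the supersample with pairs $((k,0),(k,1))$, the loss $\ell^*$ has expected gap greater than $1/2$. Hence
$$m<\mathsf M(B)\le T\,\mathsf M(A).$$
For the second claim, Corollary 7 gives the same inequality with $T=\lceil32n\log(192n)/I\rceil\le33n\log(192n)/I$. In both cases, we conclude by taking the supremum over $\tilde z$.

The first claim is optimal because $\mathsf M=\mathsf{CMI}$ satisfies its hypothesis with $m=n/8$.

For the second, let $\mathsf M(A)=\log q(A)$, where $q(A)$ is the smallest $q$ such that $A$ sees each $Z_i$ only through some $C_i=\phi_i(Z_i)\in[q]$. Set $q(A)=\infty$ if there is none. This measure is composable.

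Suppose that $q(A)\le n$. Let $g_i$ be the density of $Z_i$ given $C_i$ with respect to $P_Z$, and let $\bar g=\frac1n\sum_ig_i$. For almost every $z$, the variables $g_i(z)$ are independent with mean one. Moreover, $\int\mathbb E[g_i(z)^2]\,\mathrm dP_Z(z)\le q(A)$. Therefore
$$\mathbb E[\mathrm{gen}]=\mathbb E\!\int\ell(W,z)(1-\bar g(z))\,\mathrm dP_Z(z)\le\frac12\,\mathbb E\!\int|1-\bar g|\,\mathrm dP_Z\le\frac12\sqrt{\frac{q(A)}n}\le\frac12.$$
So the hypothesis holds with $m=\log n$. The identity map on $n$ bits has $\mathsf M=\log2$ and $\mathsf{CMI}=n\log2$. For this algorithm, $\mathsf M=m\,\mathsf{CMI}/(n\log n)$. ∎

The first claim explains why the stability measures examined in [2] all bound the CMI: any composable measure that rules out gross overfitting on a supersample must do so. Combined with the CMI bound, it also shows that this crude guarantee automatically implies the square-root bound $|\mathbb E[\mathrm{gen}]|\le\sqrt{250\,\mathsf M(A)/m}$ for $[0,1]$-valued losses.

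## VI. Conclusion

We have shown that the conditional information density determines, up to universal constants, when runs on independent attributes can be combined to overfit. One exponential inequality gives converses of all three flavors, the sharp threshold for exact recovery, and the minimality of CMI among composable measures. Consequently, a supersample bound that improves on CMI by more than a constant must give up composition or preprocessing, or must use knowledge of the loss or the data distribution.

Our converses concern gaps of constant size, non-adaptive runs, and a decoder with unlimited computation. Remark 1 shows that there is no algorithm-by-algorithm converse well below the threshold. We leave open which measure is smallest when the runs are adaptive, or when the decoder must be efficient.
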